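# Adversarial Breakdown of Automatically Tuned Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

A cubic smoothing spline withstands $o(n)$ bounded adversarial responses out of $n$ if its smoothing parameter is set from the number of corruptions. In practice the parameter is chosen from the data, by generalized cross-validation (GCV) or generalized maximum likelihood (GML, also called REML). We determine how many corruptions these tuned splines withstand.

If the corrupted positions do not depend on the noise, there is an all-or-nothing transition at an explicit constant times $\sqrt n$. Below it, the squared $L_2$ error is $O(n^{-4/5})$. Just above it, that error has order $n^{-1/2}$, and the spline is inconsistent in the supremum norm. The threshold of GML is exactly $\sqrt5$ times that of GCV. If the positions may depend on the noise, the transition is governed by the noise tail, and for Gaussian noise we find the exact exponents. Capping the roughness of the fit removes the breakdown.

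## 1 Introduction

An adversary who corrupts a data set also corrupts every tuning decision based on it. Robustness guarantees in nonparametric regression usually fix the tuning parameter in advance, and so leave out this effect.

Moradi, Akbarinodehi and Maddah-Ali [1] study a regression function $f$ in the second-order Sobolev space, when $q$ of the $n$ responses are replaced by bounded adversarial values. They show that the cubic smoothing spline is consistent for every $q=o(n)$, with a smoothing parameter $\lambda$ that depends on $q$. For $q=0$, their bounds on the squared $L_2$ and $L_\infty$ risks are
$$R_2\lesssim n^{-4/5},\qquad R_\infty\lesssim n^{-3/5}.\tag{1}$$
We call these the *baseline bounds*.

A user rarely knows $q$, and standard software selects $\lambda$ from the corrupted responses. We ask how many corruptions the resulting estimator tolerates. There are three contributions.

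- **A sharp threshold (Theorem 1).** For positions chosen without seeing the noise, we find an explicit $q^*\asymp\sqrt n$. The baseline bounds hold up to $(1-\delta)q^*$. From $(1+\delta)q^*$ on, the $L_2$ risk has order $q/n$ and the $L_\infty$ risk does not vanish.
- **The effect of seeing the noise (Theorem 2).** An adversary can gain by overwriting responses with extreme noise. For bounded noise this lowers the threshold by an explicit factor. For Gaussian noise it replaces the jump by a continuous range of exponents.
- **A repair (Theorem 3).** Searching only among fits with $\int\hat f''^2\le\log n$ restores consistency for $q\le n^\beta$ and any $\beta<1$, without knowledge of $q$.

For the uniform design and $f=0$, the thresholds are as follows.

| | GCV | GML |
|---|---|---|
| Positions fixed in advance: the risks jump at | $\sqrt{3/20}\;\sigma\sqrt n/M$ | $\sqrt{3/4}\;\sigma\sqrt n/M$ |
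| Gaussian noise seen: (1) is lost at | $\frac12\sqrt{n/\log n}$ | $\frac{\sqrt5}2\sqrt{n/\log n}$ |
| Gaussian noise seen: $R_\infty\to0$ exactly when | $q=o(\sqrt n)$ | $q=o(\sqrt n)$ |

Here $\sigma^2$ is the noise variance and $M$ bounds the corrupted values.

Section 2 formulates the problem, Section 3 states the results, Section 4 gives an example, and Section 5 discusses related work. The proofs are in the appendices.

**Notation.** Let $\Omega=[0,1]$ and $J(g)=\int_\Omega g''^2$. For a vector $u$, the Euclidean and $\ell_1$ norms are $|u|$ and $|u|_1$. For a matrix $U$, we write $U[u]=u^\top Uu$. In vector expressions, a function stands for its values at the design points. Constants in $\lesssim,\gtrsim,\asymp$ do not depend on $n$ or on the attack, and inequalities are asserted for all large $n$.

## 2 Problem Formulation

Fix $f\in\mathcal W^2(\Omega)$, a bound $M>0$, and a continuous positive density $p$ on $\Omega$ with distribution function $F$. The design points are $x_i=F^{-1}\big(\frac{2i-1}{2n}\big)$. The noise variables $\varepsilon_i$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$. We observe
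$$\tilde y_i=\begin{cases}f(x_i)+\varepsilon_i,&i\notin\mathcal A,\\ \text{any value in }[-M,M],&i\in\mathcal A,\end{cases}$$
where $|\mathcal A|\le q$. We write $\tilde y=f+\varepsilon+a$, with $a$ supported on $\mathcal A$.

For $r\in\{2,\infty\}$, define
$$R_r^\circ=\max_{\mathcal A}\,\mathbb E\sup_{\tilde y_{\mathcal A}}\|\hat f-f\|_{L_r}^2,\qquad R_r=\mathbb E\,\max_{\mathcal A}\sup_{\tilde y_{\mathcal A}}\|\hat f-f\|_{L_r}^2 .$$
In $R_r^\circ$ the positions are fixed before the noise is drawn. In $R_r$, the risk defined in [1], they may depend on it. We assume $q\le n^\beta$ for a fixed $\beta<1$. The risks increase with $q$, so the inconsistency results extend to larger budgets.

Put $\lambda=h^4$. The smoothing spline minimizes $|\tilde y-g|^2+nh^4J(g)$. Its values at the design points are $S_h\tilde y$, where
$$S_h=(I+h^4K)^{-1},\qquad K[u]=n\min\{J(g):g(x_i)=u_i\text{ for all }i\}.$$
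We also write $S_hu$ for the natural cubic spline with these values. The two criteria [2, 3] are
$$V_{\rm GCV}(h)=\frac{(I-S_h)^2[\tilde y]}{(1-\operatorname{tr}S_h/n)^2},\qquad V_{\rm GML}(h)=\frac{(I-S_h)[\tilde y]}{\det_+(I-S_h)^{1/(n-2)}},$$
where $\det_+$ is the product of the nonzero eigenvalues. Both extend continuously to $[0,\infty]$. Let $\hat h$ be any global minimizer over this whole range, and let $\hat f=S_{\hat h}\tilde y$.

## 3 Main Results

Set
$$\kappa^2=\begin{cases}3/5&\text{for GCV},\\3&\text{for GML},\end{cases}\qquad \ell(x)=\frac{p(x)^{-3/4}}{\int_\Omega p^{1/4}}\times\begin{cases}1,&0<x<1,\\4,&x\in\{0,1\}.\end{cases}$$
The function $\ell$ is the limiting ratio of the leverage at $x$ to the average leverage. For $\tau\ge0$, define
$$\Lambda(\tau)=\max_{x\in\Omega}\sqrt{\ell(x)}\,\big(M+|f(x)|+\tau\big),\qquad q^*(\tau)=\frac{\kappa\sigma\sqrt n}{\Lambda(\tau)} .$$
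Throughout, $\delta\in(0,1)$ is fixed.

**Theorem 1 (Sharp threshold).** *For either criterion:*

1. *If $q\le(1-\delta)q^*(0)$, then $R_2^\circ\lesssim n^{-4/5}$ and $R_\infty^\circ\lesssim n^{-3/5}$.*
2. *If $q\ge(1+\delta)q^*(0)$, then $R_2^\circ\asymp R_2\asymp q/n$ and $R_\infty^\circ\gtrsim1$.*

Thus a one percent increase in the budget can multiply the $L_2$ risk by a factor of order at least $n^{3/10}$.

The proof is in Appendix C. To see the mechanism, suppose the corruptions have total mass $A=|\sum a_i|$ and lie within distance $w$ of a point $z$. For $h\gg w$, either criterion behaves, up to an additive constant, like
$$\text{a bias term}+\frac ch\Big(\kappa^2\sigma^2-\frac{A^2\ell(z)}n\Big).$$
The cost of fitting the noise and the reward for fitting the cluster are both proportional to $1/h$. If the bracket is positive, the criterion keeps $\hat h\gtrsim n^{-1/5}$. If it is negative, the criterion decreases until $h$ reaches the width of the cluster, and the spline fits the attack. The proof also shows that no other arrangement of the corruptions succeeds with a smaller budget.

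For the adversary who sees the noise, let
$$\psi(\tau)=\mathbb E(|\varepsilon_1|-\tau)_+^2,\qquad\Psi(\tau)=\mathbb P(\varepsilon_1\ge\tau).$$

**Theorem 2 (Noise-dependent positions).** *Suppose the noise is symmetric, and let $\tau=\tau_n\ge0$ be any sequence.*

1. *If $q\le(1-\delta)q^*(\tau)$, then*
$$R_2\lesssim n^{-4/5}+n^{-1/2}\psi(\tau),\qquad R_\infty\lesssim n^{-3/5}+\psi(\tau)^2 .$$
2. *If $q\ge(1+\delta)q^*(\tau)$ and $n^{3/10}\Psi(\tau)\to\infty$, then*
$$R_2\gtrsim n^{-1/2}\Psi(\tau),\qquad R_\infty\gtrsim\Psi(\tau)^2 .$$

The proof is in Appendix D. By overwriting only responses with $\varepsilon_i\le-\tau$, the adversary gains an extra mass $\tau$ per corruption. These responses form a fraction $\Psi(\tau)$ of the sample. The cluster is therefore wider, and the resulting bump is lower.

**Corollary 1 (Bounded noise).** *Suppose the noise is symmetric and $\tau_0=\operatorname{ess\,sup}|\varepsilon_1|<\infty$. If $q\le(1-\delta)q^*(\tau_0)$, then (1) holds. If $q\ge(1+\delta)q^*(\tau_0)$, then $R_2\gtrsim n^{-1/2}$ and $R_\infty\gtrsim1$.*

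**Corollary 2 (Gaussian noise).** *Suppose the noise is Gaussian, and put $t_n=\kappa^2n/(q^2\max\ell)$.*

1. *If $\liminf t_n/\log n>3/5$, then (1) holds.*
2. *If $t_n\to\infty$ and $\limsup t_n/\log n<3/5$, then*
$$R_2=n^{-1/2}e^{-(1/2+o(1))t_n},\qquad R_\infty=e^{-(1+o(1))t_n}.$$
3. *$R_\infty\to0$ if and only if $q=o(\sqrt n)$.*

For example, take GCV, the uniform design, and $q\sim c\sqrt{n/\log n}$ with $c>1/2$. Then $R_\infty=n^{-3/(20c^2)+o(1)}$, whatever $f$, $M$ and $\sigma$ are.

These failures come from the tuning rule, and a small change removes them.

**Theorem 3 (Capped search).** *Minimize either criterion over $\{h:J(S_h\tilde y)\le\log n\}$. The resulting spline satisfies*
$$R_2\lesssim\big(n^{-4/5}+(q/n)^{8/5}\big)\log^3n,\qquad R_\infty\lesssim\big(n^{-3/5}+(q/n)^{6/5}\big)\log^3n .$$
*In the setting of Theorem 1(1), which includes clean data, the cap leaves the minimizers unchanged with probability tending to one.*

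The proof is in Appendix E. The rule does not use $q$. For comparison, [1] obtains the exponents $4/3$ and $6/5$ for $q/n$ when $q$ is known.

## 4 An Example

One experiment in [1] uses $f(x)=x\sin x$ on $[-10,10]$, a uniform design, $M=100$ and $\sigma=1$. Rescaling the interval only reparametrizes $\lambda$. The endpoints are the most vulnerable points, with $\Lambda(0)=2(100+10|\sin10|)\approx210.9$. Hence $q^*(0)\approx0.0037\sqrt n$ for GCV and $q^*(0)\approx0.0082\sqrt n$ for GML.

Of the two budgets used there, $n^{0.3}$ is eventually below these thresholds and $n^{0.6}$ is above them. At $q=n^{0.6}$, the concentrated attack of [1] itself makes both tuned splines inconsistent in $L_\infty$ (Appendix C). These are asymptotic consequences of the theory. We report no simulations.

## 5 Related Work

The guarantees of [1], of its coded-computing sequel [4], and of Zhao and Wan's kernel M-estimator [5] use deterministic tuning. Liu and Gao [6] show that, in density estimation under arbitrary contamination, one cannot adapt to both the smoothness and the contamination level. That result concerns rates and does not locate the breakdown of a given selector. Carnerero-Cano et al. [7] study poisoning with learned hyperparameters through bilevel optimization and experiments.

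Cantoni and Ronchetti [8] and Leung [9] propose outlier-resistant forms of cross-validation. Leung's theory assumes i.i.d. errors and bandwidths of order $n^{-1/5}$, so it excludes the collapse studied here.

The closest precedents for the mechanism are not adversarial. Silverman [10] and Chiu [11] observed that cross-validation for densities selects bandwidth zero when rounding produces enough ties, because the coefficient of $1/h$ changes sign. Hart [12] found a similar failure under positively correlated regression errors. Krivobokova and Kauermann [13] found REML less sensitive to such correlation than criteria based on prediction error. We know of no earlier sharp threshold for these selectors over all attacks, or of an analogue of Theorem 2.

Several tools are classical. Lemma 1(d) is a standard eigenvalue estimate [14]. The leverage asymptotics in Lemma 2 belong to the theory of equivalent kernels [15, 16]. Controlling the noise through nested projections is familiar from ordered linear smoothers [17, 18]. We prove the versions we need. Restricting a fit to a Sobolev ball, as in Theorem 3, is also a standard device, which Hou [19] uses against input perturbations.

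## 6 Conclusion

Tuning by GCV or GML lowers the spline's tolerance in the supremum norm from $o(n)$ corruptions to at most order $\sqrt n$. We located the transition with its exact constant. Our noise and design assumptions are stronger than those of [1], and the results concern global minimizers of the criteria. The critical window $q/q^*\to1$ remains open.

## References

1. P. Moradi, H. Akbarinodehi, M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. NeurIPS 2025; arXiv:2505.17356.
2. P. Craven, G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.*, 1979.
3. G. Wahba. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 1985.
4. P. Moradi, H. Akbarinodehi, M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: the adversarial setting. arXiv:2610.27440.
5. P. Zhao, Z. Wan. Robust nonparametric regression under poisoning attack. AAAI 2024.
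6. H. Liu, C. Gao. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.
7. J. Carnerero-Cano, L. Muñoz-González, P. Spencer, E. C. Lupu. Hyperparameter learning under data poisoning. arXiv:2306.01613.
8. E. Cantoni, E. Ronchetti. Resistant selection of the smoothing parameter for smoothing splines. *Stat. Comput.*, 2001.
9. D. H.-Y. Leung. Cross-validation in nonparametric regression with outliers. *Ann. Statist.*, 2005.
10. B. W. Silverman. *Density Estimation for Statistics and Data Analysis*. Chapman and Hall, 1986.
11. S.-T. Chiu. The effect of discretization error on bandwidth selection for kernel density estimation. *Biometrika*, 1991.
12. J. D. Hart. Kernel regression estimation with time series errors. *J. R. Stat. Soc. B*, 1991.
13. T. Krivobokova, G. Kauermann. A note on penalized spline smoothing with correlated errors. *J. Amer. Statist. Assoc.*, 2007.
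14. F. Utreras. Natural spline functions, their associated eigenvalue problem. *Numer. Math.*, 1983.
15. B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 1984.
16. K. Messer, L. Goldstein. A new class of kernels for nonparametric curve estimation. *Ann. Statist.*, 1993.
17. K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 1986.
18. A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 1994.
19. Y. Hou. Adversarial robustness of NTK neural networks. arXiv:2604.25965.
20. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

## Appendix A. The Smoother and the Noise

Write both criteria as $V(h)=(I-T_h)[\tilde y]\,e^{P_h/n}$, with the following choices.

| | $T_h$ | $P_h$ | $\alpha$ |
|---|---|---|---|
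| GCV | $2S_h-S_h^2$ | $-2n\log(1-\operatorname{tr}S_h/n)$ | $5/4$ |
| GML | $S_h$ | $-\frac n{n-2}\log\det_+(I-S_h)$ | $1$ |

We have $S_h\preceq T_h\preceq2S_h$, $T_h\preceq I$ and $P_h\ge0$. All of $S_h,S_h^2,T_h,P_h$ decrease in $h$. Define
$$d_h=\frac{\int p^{1/4}}{2\sqrt2\,h},\qquad N_h=\alpha d_h,\qquad D_h=\kappa^2\sigma^2N_h,\qquad\nu_h=1+\frac1h,$$
$$B_h=(I-T_h)[f],\qquad Q_h(g)=|g|^2+nh^4J(g).$$
The minimum of $Q_h$ over functions with values $u$ is $S_h^{-1}[u]$, attained by the natural spline. Hence
$$S_h[u]=Q_h(S_hu)=\sup_g\frac{\langle u,g\rangle^2}{Q_h(g)}.\tag2$$
Diagonalizing $K$ gives $|S_hf-f|^2\le B_h\le nh^4J(f)$ and $J(S_hf)\le J(f)$. So for every $b>0$,
$$Q_b(S_hf-f)\le B_h+4nb^4J(f).\tag3$$
Similarly, $S_b^{-1}[(I-T_h)f]\le B_h+nb^4J(f)$. By Cauchy–Schwarz,
$$2|\langle u,(I-T_h)f\rangle|\le\tfrac14B_h+\tfrac14nb^4J(f)+4S_b[u].\tag4$$

**Lemma 1.** *There is a constant $L_0$ for which the following holds. Let $L_0/n\le h\le1$, and partition $\Omega$ into $\lceil1/h\rceil$ equal intervals $\Delta$.*

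*(a) $Q_h(g)=n\big(1+O(\frac1{nh})\big)\big(\int pg^2+h^4J(g)\big)$, and the factor $1+O(\frac1{nh})$ lies in $[\frac12,2]$.*

*(b) $\sum_\Delta\sup_\Delta(g^2+h^2g'^2)\lesssim Q_h(g)/(nh)$.*

*(c) $S_h[u]\lesssim\frac1{nh}\sum_\Delta\big(\sum_{x_i\in\Delta}|u_i|\big)^2$. Moreover, $S_h[u]\lesssim\nu_h|u|_1^2/n$ for every $h>0$.*

*(d) The ordered eigenvalues of $K$ satisfy $\mu_1=\mu_2=0$ and $\mu_k\asymp k^4$ for $3\le k\le n$.*

*Proof.* The rescaled Sobolev embedding gives
$$\sup_\Delta(g^2+h^2g'^2)\lesssim h^{-1}\int_\Delta(g^2+h^4g''^2).\tag5$$
The empirical distribution function of the design is within $1/(2n)$ of $F$. Integration by parts and (5) give
$$\Big|\frac{|g|^2}n-\int pg^2\Big|\le\frac1n\int|gg'|\lesssim\frac1{nh}\Big(\int g^2+h^4J(g)\Big).$$
This proves (a), and summing (5) proves (b). The first bound in (c) follows from (2), (b) and Cauchy–Schwarz. It implies the second, using $S_h\preceq I$ for $h<L_0/n$ and monotonicity for $h>1$.

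For (d), the kernel of $K$ consists of the affine functions. Let $j=k-2$. The natural splines vanishing at $0,1/j,\dots,1$ form a subspace of codimension at most $k-1$. On each of the $j$ cells they satisfy $\sup g^2\le j^{-3}\int g''^2$, and each cell contains $O(n/j)$ design points. Thus $|g|^2\lesssim j^{-4}K[g]$, and $\mu_k\gtrsim k^4$.

Conversely, center $k$ disjoint smooth bumps of height one and width of order $1/k$ at design points. Each has $|g|^2\gtrsim n/k$ and $J(g)\lesssim k^3$. On their span, $K[g]\lesssim k^4|g|^2$, so $\mu_k\lesssim k^4$. ∎

**Lemma 2.** *As $h+1/(nh)\to0$:*

*(a) $\operatorname{tr}T_h\sim N_h$ and $P_h\sim(1+\kappa^2)N_h$.*

*(b) Uniformly in $i$ and $\tau\ge0$,*
$$(M+|f(x_i)|+\tau)^2(T_h)_{ii}\le(1+o(1))\Lambda(\tau)^2N_h/n .$$

*(c) Fix $z\in\Omega$. Let $u$ be supported within distance $w$ of $z$, with $|u|_1\lesssim|\sum u_i|$. If also $w/h\to0$, then*
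$$T_h[u]\sim\Big(\sum u_i\Big)^2\frac{\ell(z)N_h}n,\qquad S_h^2[u]\sim\frac34\Big(\sum u_i\Big)^2\frac{\ell(z)d_h}n .$$

*Proof.* Let $\omega_h(x)=\sup_gg(x)^2/Q_h(g)$, so that $(S_h)_{ii}=\omega_h(x_i)$. Define
$$\phi(t)=\sup_{g\in\mathcal W^2(0,\infty)}\frac{g(t)^2}{\int_0^\infty(g^2+g''^2)}.$$

*Localization.* Take a smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. By the product rule and (5), multiplying $g$ by $\chi((\cdot-x)/\sqrt h)$ increases $\int pg^2+h^4J(g)$ by a factor of at most $1+O(\sqrt h)$. The same holds on a half-line with constant weight.

For the localized functions, we may replace $p$ by $p(x)$ at relative cost $o(1)$. We may also replace $\Omega$ by the half-line starting at the endpoint nearest to $x$. Lemma 1(a) and rescaling now give, uniformly in $x$,
$$\omega_h(x)\sim\frac{p(x)^{-3/4}}{nh}\,\phi\Big(\frac{p(x)^{1/4}\min(x,1-x)}h\Big).\tag6$$

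*The function $\phi$.* Restricting $g$ to a smaller half-line shows that $\phi$ is nonincreasing. A cutoff as above shows that its limit is the corresponding whole-line constant. By Fourier inversion, this is
$$\phi(\infty)=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+\xi^4}=\frac1{2\sqrt2}.$$
At the endpoint, integration by parts gives
$$\int_0^\infty(g^2+g''^2)=\int_0^\infty(g''+\sqrt2g'+g)^2+\sqrt2\Big(g'(0)+\frac{g(0)}{\sqrt2}\Big)^2+\frac{g(0)^2}{\sqrt2}.$$
The first two terms on the right vanish for $g(t)=e^{-t/\sqrt2}\cos(t/\sqrt2)$. Hence $\phi(0)=\sqrt2=4\phi(\infty)$. By (6), $\operatorname{tr}S_h\sim d_h$, and $\omega_h(z)\sim\ell(z)d_h/n$ for each fixed $z$.

*Passing to $S_h^2$.* Comparing eigenvalues shows that, for $\theta<1<\theta'$,
$$\frac{S_h-S_{\theta'h}}{\theta'^4-1}\preceq S_h-S_h^2\preceq\frac{S_{\theta h}-S_h}{1-\theta^4}.\tag7$$
Take traces, pass to the limit, and then let $\theta,\theta'\to1$. This gives $\operatorname{tr}(S_h-S_h^2)\sim d_h/4$, so $\operatorname{tr}T_h\sim N_h$.

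For GCV, $P_h\sim2d_h$. For GML,
$$-\log{\det}_+(I-S_h)=4\int_h^\infty(\operatorname{tr}S_t-2)\frac{dt}t\sim4d_h,$$
because the integral over $[\eta,\infty)$ is $O(\eta^{-4})$ by Lemma 1(d). This proves (a).

For (b), (6) and the monotonicity of $\phi$ give $\omega_{\theta h}\le(1+o(1))\theta^{-1}\omega_h$ for $\theta<1$. By (7), $(T_h)_{ii}\le(\alpha+o(1))\omega_h(x_i)$. If $x_i$ is at least $\sqrt h$ from both endpoints, this is at most $(1+o(1))\ell(x_i)N_h/n$. Otherwise it is at most $(1+o(1))\ell(z)N_h/n$, where $z$ is the nearest endpoint, and then $f(x_i)=f(z)+o(1)$. This proves (b).

For (c), Lemma 1(b) gives
$$\Big|\langle u,g\rangle-g(z)\sum u_i\Big|\le w|u|_1\|g'\|_{L_\infty}\lesssim\frac wh|u|_1\sqrt{\frac{Q_h(g)}{nh}}.$$
By (2), $S_h[u]\sim(\sum u_i)^2\omega_h(z)$. Applying (7) as before gives $(S_h-S_h^2)[u]\sim S_h[u]/4$. ∎

Let $\Pi_j$ be the projection onto the first $j$ eigenvectors of $K$. Call a convex combination of $\Pi_0=0,\dots,\Pi_n=I$ a *shrinker*. The matrices $S_h,S_h^2,T_h$ are shrinkers. Call an event *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$.

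**Lemma 3.** *On an overwhelming event $\mathcal E$, every shrinker $U$ satisfies*
$$|U[\varepsilon]-\sigma^2\operatorname{tr}U|\le\sqrt{\operatorname{tr}U}\,\log^2n,\qquad|(U\varepsilon)_i|\le\sqrt{U_{ii}}\,\log n\quad(1\le i\le n),$$
$$|\langle\varepsilon,(I-U)f\rangle|\le\sqrt{(I-U)[f]}\,\log n .$$
*For each fixed $\mathcal A$, the second bound also holds for $\varepsilon\mathbf 1_{\mathcal A}$ on an overwhelming event, with a probability bound independent of $\mathcal A$.*

*Proof.* The Hanson–Wright inequality [20] states that
$$\mathbb P\big(|U[\varepsilon]-\sigma^2\operatorname{tr}U|>t\big)\le2\exp\big(-c\min\{t^2/\|U\|_F^2,\ t/\|U\|\}\big),$$
where $c>0$ depends only on the noise law. Together with the sub-Gaussian tail bound, it shows that for $U=\Pi_j$ each claim fails with probability at most $2e^{-c\log^2n}$. Take a union bound over $i$ and $j$. Concavity of the square root extends the claims to convex combinations. ∎

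On $\mathcal E$ we have $\max_i|\varepsilon_i|\le\log n$. Every attack therefore satisfies $|a|_1\lesssim q\log n$ and $|a|^2=o(n)$. Also, by Lemma 1(c),
$$|\langle a,U\varepsilon\rangle|\lesssim|a|_1\sqrt{\nu_h/n}\,\log n\qquad\text{for }U\in\{S_h,S_h^2,T_h\}.\tag8$$

For all $h$ and all attacks, Lemma 1 gives
$$\|S_h\tilde y\|_{L_\infty}^2\lesssim Q_1(S_h\tilde y)/n\lesssim n^3(n+|\varepsilon|^2).$$
By Cauchy–Schwarz, the complement of an overwhelming event contributes $o(1/n)$ to each risk. It thus suffices to prove the upper bounds on overwhelming events.

## Appendix B. The Selected Bandwidth

In this appendix we work on $\mathcal E$. Write $v=\varepsilon+a$ and $e=\hat f-f$. Then
$$(I-T_h)[\tilde y]=|v|^2+Z_h,\qquad Z_h=B_h+2\langle v,(I-T_h)f\rangle-T_h[v].\tag9$$

**Lemma 4.** *Uniformly over attacks, $n\hat h\to\infty$. If $h'\to0$ and $nh'\to\infty$, then for every $b>0$,*
$$\tfrac12B_{\hat h}+(1-o(1))D_{\hat h}-T_{\hat h}[a]\le\tfrac32B_{h'}+(1+o(1))D_{h'}-T_{h'}[a]+C\rho_b,\tag{10}$$
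*where $\rho_b=\log^5n+n^{-1}|a|_1^2\log^3n+nb^4+S_b[a]$.*

*Proof.* We have $(I-T_{h'})[\varepsilon]\sim n\sigma^2$, while $|a|^2$, $B_{h'}$ and $P_{h'}$ are $o(n)$. Hence
$$V(h')\sim(I-T_{h'})[\tilde y]\sim n\sigma^2.\tag{11}$$

*Excluding near-interpolation.* Fix $L$ and let $0\le h\le L/n$. Constants in this step depend on $L$. Put $r_k=\mu_k/(1+h^4\mu_k)$, so that $r_k\asymp k^4$ for $k\ge3$. Then $V(h)=G[\tilde y]$, where $G$ has the same eigenvectors as $K$ and has eigenvalues

- $\zeta_k^2$, with $\zeta_k=r_k/(\frac1n\sum_jr_j)$, for GCV;
- $\zeta_k=r_k/(\prod_{j\ge3}r_j)^{1/(n-2)}$, for GML.

In both cases $\zeta_k\asymp(k/n)^4$ for $k\ge3$. So $\|G\|\lesssim1$, and a fixed fraction of the $\zeta_k$ are at most $1/2$. The two traces are, respectively,
$$n+\sum_k(\zeta_k-1)^2\qquad\text{and}\qquad n-2+\sum_{k\ge3}(\zeta_k-1-\log\zeta_k).$$
Thus $\operatorname{tr}G\ge(1+c)n$ for some $c>0$.

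The matrix $I-G/\|G\|$ is a shrinker, so $G[\varepsilon]=\sigma^2\operatorname{tr}G+o(n)$. Also $G[a]=o(n)$ and $G[f]\lesssim n^{-4}K[f]=o(1)$. Therefore $V(h)\ge(1+c-o(1))n\sigma^2$, and (11) gives $\hat h>L/n$. Since $L$ is arbitrary, $n\hat h\to\infty$. In particular $P_{\hat h}=o(n)$.

*Comparing the criteria.* By (9) and (11), the inequality $V(\hat h)\le V(h')$ implies
$$Z_{\hat h}-Z_{h'}\le(|v|^2+Z_{h'})\big(e^{(P_{h'}-P_{\hat h})/n}-1\big)=s(P_{h'}-P_{\hat h})$$
for some $s=\sigma^2+o(1)$. For $h\in\{\hat h,h'\}$, expand $Z_h+sP_h$ using $v=\varepsilon+a$. Lemmas 2(a) and 3 give
$$sP_h-T_h[\varepsilon]=(1+o(1))D_h+O(\log^5n).$$
Indeed, for $h\le\log^{-5}n$ the fluctuation of $T_h[\varepsilon]$ is $o(D_h)$. For larger $h$, every term is $O(\log^5n)$.

By Lemma 3 and (8),
$$2|\langle\varepsilon,(I-T_h)f\rangle|\le\tfrac14B_h+4\log^2n,\qquad|\langle a,T_h\varepsilon\rangle|\lesssim\frac{\nu_h}{\log n}+\frac{|a|_1^2\log^3n}n .$$
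The remaining cross term is bounded by (4) with $u=a$. These estimates give (10). ∎

**Lemma 5 (Stability).** *Fix $\eta\in(0,1)$ and $L>0$. Let $b\le n^{-1/5}$ with $nb\to\infty$. Suppose that $|a|_1^2\log^3n\le n/b$ and*
$$T_h[a]\le(1-\eta)D_h\qquad\text{for }L/n\le h\le b.\tag{12}$$
*Then $Q_b(e)\lesssim1/b$. Consequently $\|e\|_{L_2}^2\lesssim1/(nb)$ and $\|e\|_{L_\infty}^2\lesssim1/(nb^2)$.*

*Proof.* The hypotheses give $B_b+\rho_b\lesssim1/b$. By (12) and monotonicity, $T_{\hat h}[a]\le(1-\eta)D_{\hat h}+D_b$. So (10) with $h'=b$ yields
$$B_{\hat h}+1/\hat h\lesssim1/b .$$
In particular $S_{\hat h}\preceq CS_b$. These matrices commute, so
$$Q_b(S_{\hat h}v)=(S_{\hat h}^2S_b^{-1})[v]\lesssim S_b[\varepsilon]+S_b[a]\lesssim1/b .$$
By (3), also $Q_b(S_{\hat h}f-f)\lesssim1/b$. This bounds $Q_b(e)$, and Lemma 1(a,b) gives the two norms. ∎

**Lemma 6 (Collapse).** *Fix $z\in\Omega$ and $\eta>0$. Let $A$ and $w$ be sequences such that $nw\to\infty$, $w\le n^{-c}$ for some $c>0$, and*
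$$A^2\ell(z)\ge(1+\eta)\kappa^2\sigma^2n,\qquad n^2w^5=o(A^2).$$
*Suppose $a$ is supported within distance $w$ of $z$, and $A\le|\sum a_i|\le|a|_1\lesssim A$. Then*
$$\hat h\lesssim w,\qquad\|e\|_{L_\infty}\gtrsim\frac A{nw},\qquad\|e\|_{L_2}^2\gtrsim\frac{A^2}{n^2w}.$$

*Proof.* Put $\Gamma=A^2/(nw)$. Then $\Gamma\gtrsim1/w$ and $nw^4=o(\Gamma)$. Choose $b\le1$ with $b/w\to\infty$ so slowly that $nb^4=o(\Gamma)$. Lemma 1(c) gives $S_b[a]\lesssim\Gamma w/b$, and hence $\rho_b=o(\Gamma)$.

*The bandwidth.* Let $h'=Lw$ for a large constant $L$. Lemma 2(c) gives
$$T_{h'}[a]\ge(1+\eta/2)D_{h'},\qquad T_{h'}[a]\gtrsim\Gamma .$$
The right side of (10) is therefore at most $-c'\Gamma$ for some $c'>0$. It follows that
$$H:=S_{\hat h}[a]\ge\tfrac12T_{\hat h}[a]\gtrsim\Gamma+\nu_{\hat h}.$$
Lemma 1(c) also gives $H\lesssim\Gamma w\nu_{\hat h}$. Hence $\nu_{\hat h}\gtrsim1/w$, that is, $\hat h\lesssim w$. By (3),
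$$Q_{\hat h}(S_{\hat h}f-f)\lesssim nw^4=o(\Gamma).\tag{13}$$

*The supremum norm.* We have
$$\langle a,e\rangle=H+\langle a,S_{\hat h}\varepsilon\rangle+\langle a,S_{\hat h}f-f\rangle .$$
By (8), the second term is $O(\sqrt{w\Gamma\nu_{\hat h}}\,\log n)=o(H)$. By (2) and (13), the third is $o(H)$. Thus
$$\|e\|_{L_\infty}\ge\langle a,e\rangle/|a|_1\gtrsim\Gamma/A=A/(nw).$$

*The $L_2$ norm.* Take $h''=L'w\ge\hat h$, with $L'$ a large constant. Monotonicity, Lemma 2(c) and (8) give
$$|S_{\hat h}v|^2\ge S_{h''}^2[v]\ge S_{h''}^2[a]-2|\langle a,S_{h''}^2\varepsilon\rangle|\ge c''\Gamma-O(\sqrt\Gamma\,\log n)\gtrsim\Gamma .$$
The spline $S_{\hat h}v$ is a cubic between consecutive design points, whose spacing has order $1/n$. Equivalence of norms on cubics gives
$$\|S_{\hat h}v\|_{L_2}^2\gtrsim|S_{\hat h}v|^2/n\gtrsim\Gamma/n .$$
By (13) and Lemma 1(a), $\|S_{\hat h}f-f\|_{L_2}^2=o(\Gamma/n)$. The triangle inequality finishes the proof. ∎

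## Appendix C. Proof of Theorem 1

**Splitting an attack.** For $\tau\ge0$, write $a=a'+a''$, where
$$a_i''=-\operatorname{sign}(\varepsilon_i)(|\varepsilon_i|-\tau)_+\mathbf 1\{i\in\mathcal A\}.$$
Then $|a'_i|\le M+|f(x_i)|+\tau$. Suppose $q\le(1-\delta)q^*(\tau)$. For a large constant $L$ and $L/n\le h\le n^{-1/5}$, Lemma 2(b) gives
$$\sqrt{T_h[a']}\le\sum_{i\in\mathcal A}|a_i'|\sqrt{(T_h)_{ii}}\le(1-\delta/2)\sqrt{D_h}.\tag{14}$$

Next we bound $a''$, for any $q$. Let $b\ge L_0/n$, and let $m\ge nb\,\psi(\tau)$ grow at least as fast as a positive power of $n$. An interval of length $b$ contains $O(nb)$ consecutive design points. Apply the Chernoff bound to the variables $\min\{(|\varepsilon_i|-\tau)_+^2,\log^2n\}$, and take a union bound over runs of consecutive indices. The truncation has no effect on $\mathcal E$. So, on an overwhelming event,
$$\sum_{x_i\in\Delta}(|\varepsilon_i|-\tau)_+^2\le Cm\qquad\text{for every interval $\Delta$ of length at most }b,$$
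where $C$ depends only on $p$. Lemma 1(c) and Cauchy–Schwarz then give, simultaneously for all $\mathcal A$,
$$T_h[a'']\lesssim\frac1{nh}\sum_\Delta\#\{i\in\mathcal A:x_i\in\Delta\}\,m\le\frac{qm}{nh}\qquad(L_0/n\le h\le b).\tag{15}$$

**Part 1.** Fix $\mathcal A$, and take $\tau=0$ and $b=n^{-1/5}$. Now $a''=-\varepsilon\mathbf 1_{\mathcal A}$ and $q\lesssim\sqrt n$. The last assertion of Lemma 3 gives, for $h\le b$,
$$T_h[a'']\le|a''|_1\max_i|(T_ha'')_i|\lesssim\frac{q\log^2n}{\sqrt{nh}}=o(D_h).$$
With (14), this verifies (12). Also $|a|_1^2\log^3n\lesssim n\log^5n=o(n/b)$. Lemma 5 gives both bounds.

**Part 2, upper bound.** Take $\tau=0$, $b=\eta/q$ and $m=\sigma^2nb$, where $\eta>0$ is a small constant. For $L_0/n\le h\le b$, (15) gives $T_h[a'']\lesssim\eta/h$. The entries of $a'$ are bounded, so Lemma 1(c) gives $T_h[a']\lesssim q\le\eta/h$.

The implied constants do not depend on $\eta$. For small $\eta$, (12) therefore holds for all attacks. Moreover $|a|_1^2\log^3n\lesssim q^2\log^5n=o(n/b)$. Lemma 5 gives $R_2^\circ\le R_2\lesssim q/n$.

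**Part 2, lower bounds.** Choose any fixed $z$ with
$$q\sqrt{\ell(z)}\,(M+|f(z)|)\ge(1+\delta)\kappa\sigma\sqrt n .$$
A maximizer in the definition of $\Lambda(0)$ qualifies. Suppose $f(z)\le0$, and otherwise reverse all signs. Set the responses at the $q$ design points nearest to $z$ equal to $M$. These points lie within a distance $w\asymp q/n$ of $z$.

By the law of large numbers, with probability tending to one,
$$\sum a_i\ge A:=\frac{1+\delta/2}{1+\delta}\,q\,(M+|f(z)|),\qquad|a|_1\lesssim q .$$
Since $n^2w^5\asymp q^5/n^3=o(q^2)$, Lemma 6 applies. It gives $\|e\|_{L_\infty}\gtrsim1$ and $\|e\|_{L_2}^2\gtrsim q/n$. ∎

## Appendix D. Proofs of Theorem 2 and Its Corollaries

**Part 1.** For a small constant $\eta>0$, take
$$m=\eta\sqrt n,\qquad b=\min\Big\{n^{-1/5},\ \frac\eta{\psi(\tau)\sqrt n}\Big\},$$
with $\eta/0=\infty$. Since $\psi\le\sigma^2$, we have $nb\to\infty$. Since $q\lesssim\sqrt n$, (15) gives $T_h[a'']\lesssim\eta/h$ for all attacks.

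For small $\eta$, this and (14) verify (12). The condition on $|a|_1$ holds as in the proof of Theorem 1(1). Lemma 5 gives $R_2\lesssim1/(nb)$ and $R_\infty\lesssim1/(nb^2)$, which are the stated bounds.

**Part 2.** By uniform continuity of $p$ and $f$, there is a finite set, independent of $\tau$, that always contains a point $z$ with
$$\sqrt{\ell(z)}\,(M+|f(z)|+\tau)\ge(1-\delta/10)\Lambda(\tau).$$
By splitting into finitely many subsequences, we may treat $z$ as fixed. By symmetry, assume $f(z)\le0$. Put
$$A=(1+\delta/2)\kappa\sigma\sqrt{n/\ell(z)},\qquad w=\frac{C_1}{\Psi(\tau)\sqrt n}.$$
The hypothesis on $\Psi$ gives $w=o(n^{-1/5})$. It also gives $\tau=O(\sqrt{\log n})$, so $q^*(\tau)\to\infty$.

Consider the indices with $|x_i-z|\le w$ and $\varepsilon_i\le-\tau$. Their number is binomial, with mean at least $cC_1\sqrt n$. For a large constant $C_1$, it exceeds $2q^*(0)$ with probability tending to one.

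Set their responses to $M$ one at a time, and stop when $\sum a_i\ge A$. On $\mathcal E$, each step adds a mass between $(1-o(1))(M+|f(z)|+\tau)$ and $O(\log n)$. The number of steps is at most
$$(1+o(1))\frac{1+\delta/2}{1-\delta/10}\,q^*(\tau)+1\le(1+\delta)q^*(\tau)\le\min\{q,2q^*(0)\}.$$
So the attack is admissible, and $A\le\sum a_i=|a|_1\le2A$. Since $n^2w^5=o(n)$, Lemma 6 gives
$$\|e\|_{L_\infty}\gtrsim\Psi(\tau),\qquad\|e\|_{L_2}^2\gtrsim n^{-1/2}\Psi(\tau).\qquad∎$$

**Corollary 1.** For the upper bound, take $\tau=\tau_0$, so that $\psi(\tau)=0$. For the lower bound, fix $\tau<\tau_0$ so close to $\tau_0$ that $q\ge(1+\delta/2)q^*(\tau)$. Then $\Psi(\tau)>0$, and Theorem 2(2) applies. ∎

**Corollary 2.** As $\tau\to\infty$,
$$\Lambda(\tau)\sim\tau\sqrt{\max\ell},\qquad\log\psi(\tau)\sim\log\Psi(\tau)\sim-\frac{\tau^2}{2\sigma^2}.$$
Suppose $t_n\to\infty$, and put $\tau_\pm=(1\pm2\delta)\sigma\sqrt{t_n}$ for small $\delta$. Then $q^*(\tau_\pm)\sim q/(1\pm2\delta)$. Apply Theorem 2(1) with $\tau_-$. If $\limsup t_n/\log n<3/5$ and $\delta$ is small enough, Theorem 2(2) also applies with $\tau_+$. Letting $\delta\downarrow0$ proves parts 1 and 2, and sufficiency in part 3.

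If $q\ge c\sqrt n$ along a subsequence, Theorem 2(2) applies there with a large constant $\tau$. It gives $R_\infty\gtrsim1$, which proves necessity. ∎

## Appendix E. Proof of Theorem 3

The map $h\mapsto J(S_h\tilde y)$ is continuous and vanishes at $h=\infty$, so a constrained minimizer $\check h$ exists. Work on $\mathcal E$, and define $b$ by
$$b^5=\frac1n+\frac{q^2\log^2n}{n^2}.$$
Then $n^{-1/5}\le b\le n^{-c}$ for some $c>0$. Lemmas 1(c) and 3 give
$$S_b[v]\lesssim\frac{1+q^2\log^2n/n}b=nb^4 .$$
By (2), $J(S_bv)\lesssim1$. Since $J(S_bf)\le J(f)$, the bandwidth $b$ satisfies the constraint.

Let $g=S_{\check h}v$ and $H=S_{\check h}[v]=\langle v,g\rangle$. We have $|g|^2\le H$, and the constraint gives $J(g)\lesssim\log n$. By (2),
$$H^2\le S_b[v]\,Q_b(g)\lesssim nb^4\,(H+nb^4\log n).$$
Hence $H+Q_b(g)\lesssim nb^4\log n$.

Next, $(I-T_{\check h})[\tilde y]\le V(\check h)\le V(b)$. By (9) and (11), this gives $Z_{\check h}\le Z_b+CP_b$, where $P_b\lesssim1/b\le nb^4$. Applying (4) with $u=v$ gives
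$$Z_b\le Cnb^4,\qquad Z_{\check h}\ge\tfrac34B_{\check h}-2H-Cnb^4 .$$
Thus $B_{\check h}\lesssim nb^4\log n$. By (3), $Q_b(S_{\check h}\tilde y-f)\lesssim nb^4\log n$. Lemma 1(a,b) now yields
$$R_2\lesssim b^4\log n,\qquad R_\infty\lesssim b^3\log n,$$
which imply the stated bounds.

Finally, in the setting of Theorem 1(1), Lemma 5 applies with $b=n^{-1/5}$ on an overwhelming event. It gives $J(\hat f-f)\le Q_b(e)/(nb^4)\lesssim1$ for every unconstrained minimizer. All these minimizers satisfy the cap, so the two sets of minimizers coincide. ∎
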